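\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\bv}[1]{\Vert #1\Vert_{\mathrm{bv}}}
\newcommand{\opA}{\mathsf{A}}
\newcommand{\opB}{\mathsf{B}}
\newcommand{\opO}{\mathsf{O}}
\newcommand{\Proof}{\noindent\textbf{Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{The worst-case prior in robust Kalman-Bucy filtering: uniqueness for scalar signals under a horizon-free bound on the ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. When the signal drift of a Kalman-Bucy model is perturbed by an unknown adapted process bounded by $\mu$, a worst-case prior is known to exist. We identify it for a scalar signal when $\mu\sqrt{P_t}/Q_t$ is small, where $P_t$ is the classical error variance and $Q_t>0$ is the signal noise intensity. The required smallness depends only on a bound for the normalized Kalman gain, and not on the horizon. Under this condition the worst-case prior is unique, and it pushes the signal at full strength away from an observation-adapted threshold. The threshold and the optimal estimator stay within a deterministic distance of the classical filter. For uniformly bounded and nondegenerate coefficients, the condition holds for any given $\mu$ and all horizons once the observation noise is small enough.

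\textbf{Key words}. Kalman-Bucy filter, drift uncertainty, worst-case prior, uniqueness, bang-bang feedback, sublinear operator.

\section{Introduction}

The filter of Kalman and Bucy \cite{KB} gives the best mean square estimate $\bar x_T$ of a linear signal observed in white noise, provided that the model is known (see \cite{LS}). If the signal drift is known only up to an adapted error $|\theta_t|\le\mu$, as in the $k$-ignorance model of Chen and Epstein \cite{CE}, one has a family of priors $P^\theta$ and is led to the problem
\begin{equation}\label{intro}
\inf_\zeta\sup_\theta E^\theta|x_T-\zeta|^2,
\end{equation}
where $\zeta$ is a function of the observations.

Ji, Kong and Sun \cite{JKS} posed this problem. Their main theorem provides a worst-case drift $\theta^*$, whose Bayes risk equals \eqref{intro}. It was extended to uncertain observations in \cite{JKS2} and to convex operators in \cite{JKSZ}. The argument rests on weak compactness and the minimax theorem, and it does not identify $\theta^*$ (see \cite[Remark 3.9]{JKSZ}). For a nonlinear model with a time-integrated error, Zhang and Xiong \cite{ZX} proved uniqueness of the estimator, together with the necessary condition that $\theta^*$ follows the sign of an adjoint process. That process depends on $\theta^*$, and the condition gives no information where it vanishes. We know of no earlier proof that the worst-case prior in \eqref{intro} is unique when the observations are informative.

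In this paper we prove uniqueness and find the form of $\theta^*$. Suppose that the signal is scalar, that the normalized gain $P_t(G_t^\top R_t^{-1}G_t/Q_t)^{1/2}$ is at most $\Gamma$, and that $\kappa=\mu\max_t\sqrt{P_t}/Q_t$ is below a constant depending only on $\Gamma$. Theorem \ref{main} shows that there is exactly one worst-case drift, and that it and the optimal estimator $\hat x_T$ satisfy
\[
\theta^*_t=\mu\sgn(x_t-b_t),\qquad |b_t-\bar x_t|\le C\kappa\sqrt{P_t},\qquad|\hat x_T-\bar x_T|\le C\kappa\sqrt{P_T},
\]
where $b$ is adapted to the observations. The bounds are pathwise, and no constant depends on $T$. The result also covers large $\mu$ when the observations are precise (Corollary \ref{cor}). The existence theorem of \cite{JKS} needs no smallness condition; we strengthen its conclusion only in the range just described.

The main difficulty is uniformity in $T$. The dependence of the terminal risk on the state at time $t$ is exponentially small in $T-t$, so a direct perturbation argument determines its sign only for exponentially small $\mu$. We instead go backward in blocks of fixed length, rescale the risk after each block, and show that a certain class of risk functions is preserved. Two cancellations make this possible. One comes from translation invariance and the other from the Bayes optimality of the estimator.

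Several ideas have well-known antecedents. Sign feedback in final-value control goes back to Bene\v{s} \cite{Benes}. The two-point least favorable prior for a normal mean in a short interval \cite{CS} is a static relative of our theorem. Backward induction over blocks is standard for forward-backward equations \cite{Delarue}. We also use the time-reversed Gauss-Markov model \cite{VK}, gradient formulas of Bismut type \cite{MZ}, and the view of a Bayes loss as a proper scoring rule \cite{GD}. All estimates that we need are proved here.

Section 2 formulates the problem and puts it in a normal form. Section 3 contains the main results. Section 4 proves three auxiliary Gaussian estimates.

\section{Problem formulation}

On $(\Omega,\mathcal F,P)$ let $w$ be a scalar Brownian motion with variance rate $Q_t>0$. Let $v$ be an independent Brownian motion, of any finite dimension, with positive definite covariance rate $R_t$. Write $(\mathcal F_t)$ for their augmented filtration. The signal and the observation are
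\begin{equation}\label{model}
dx_t=(F_tx_t+f_t)dt+dw_t,\qquad dm_t=(G_tx_t+g_t)dt+dv_t,
\end{equation}
with $x_0$ constant and $m_0=0$. The functions $F,f,G,g,Q,R$ are deterministic and continuous on $[0,T]$. Let $(\mathcal Z_t)$ be the augmented filtration of $m$. The classical filter is $\bar x_t=E[x_t|\mathcal Z_t]$, and its error variance solves
\begin{equation}\label{ric}
\dot P_t=2F_tP_t-G_t^\top R_t^{-1}G_tP_t^2+Q_t,\qquad P_0=0.
\end{equation}

Fix $\mu>0$. Let $\Theta$ be the set of $(\mathcal F_t)$-progressive processes with $|\theta_t|\le\mu$, identified $dt\otimes P$-a.e. Define
\[
\frac{dP^\theta}{dP}=\exp\Big(\int_0^T\frac{\theta_t}{Q_t}dw_t-\frac12\int_0^T\frac{\theta_t^2}{Q_t}dt\Big),
\]
so that $P^\theta$ adds $\theta_t$ to the signal drift. These densities are bounded in every $L^q(P)$, $q<\infty$. Hence they converge in $L^2(P)$ whenever the drifts converge a.e.

As in \cite{JKS}, estimators range over $\mathcal K=L^{2+\epsilon}(\Omega,\mathcal Z_T,P)$ for a fixed $\epsilon\in(0,1)$. The robust problem is
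\begin{equation}\label{OP}
\mathcal V=\inf_{\zeta\in\mathcal K}\sup_{\theta\in\Theta}E^\theta(x_T-\zeta)^2 .
\end{equation}
We call $\theta$ a \emph{worst-case drift} if $\inf_{\zeta\in\mathcal K}E^\theta(x_T-\zeta)^2=\mathcal V$. Let $\Gamma$ and $\kappa$ satisfy
\begin{equation}\label{H}
P_t^2\,G_t^\top R_t^{-1}G_t\le\Gamma^2Q_t\quad(0\le t\le T),\qquad \kappa=\mu\max_{0\le t\le T}\frac{\sqrt{P_t}}{Q_t}.
\end{equation}

We now change the clock to $r=-\int_t^TQ_s/P_s\,ds$. Since $P_t\sim Q_0t$ near $0$, this maps $(0,T]$ onto $(-\infty,0]$. Put
\begin{gather*}
X_r=\frac{x_t-\bar x_t}{\sqrt{P_t}},\qquad \gamma_r=\frac{P_t}{\sqrt{Q_t}}R_t^{-1/2}G_t,\qquad \lambda_r=\frac{1+|\gamma_r|^2}{2},\\
dW_r=P_t^{-1/2}dw_t,\qquad dV_r=(Q_t/P_t)^{1/2}R_t^{-1/2}dv_t .
\end{gather*}
Then $W$ and $V$ have standard Brownian increments and $|\gamma_r|\le\Gamma$. The Kalman-Bucy equations give
\begin{equation}\label{NF}
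dX_r=-\lambda_rX_rdr+dW_r-\gamma_r^\top dV_r,\qquad dI_r=\gamma_rX_rdr+dV_r,
\end{equation}
where $I$ is the normalized innovation. We index the filtrations by $r$ as well. Under $P$, the increments of $I$ are Brownian and generate $(\mathcal Z_r)$, and $X_r$ is standard normal and independent of $\mathcal Z_r$. Under $P^\theta$, the process $W$ acquires the drift $\vartheta_r=\theta_t\sqrt{P_t}/Q_t$. The constraint becomes $|\vartheta_r|\le\mu_r$, where $\mu_r=\mu\sqrt{P_t}/Q_t\in(0,\kappa]$.

\section{Main results}

Cut $(-\infty,0]$ into blocks of length $\ell\ge1$. Until Theorem \ref{main} we work on one block, relabelled $[0,\ell]$, with $I_0=0$.

\medskip\noindent\emph{Constants.} Positive constants $C_0,c_0$ depend only on $\Gamma$. The length $\ell$ and a number $K$ are chosen large in terms of these. Positive constants $C,c$ may also depend on $\ell$ and $K$. A number $L\ge1$ is then chosen large in terms of those. Finally $\kappa$ is taken so small that $CL\kappa\le c$ for the finitely many pairs $C,c$ that occur. The lemmas are understood with these choices, all of which depend only on $\Gamma$.

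\medskip\noindent\emph{Two operators.} For $0\le r\le s\le\ell$ set
\[
a_{r,s}=e^{-\int_r^s\lambda_\tau d\tau},\qquad J_{r,s}=\int_r^sa_{r,\tau}\gamma_\tau^\top dI_\tau,\qquad \sigma_{r,s}^2=\int_r^sa_{r,\tau}^2d\tau .
\]
We omit the indices when $(r,s)=(0,\ell)$. Thus $c\le a\le e^{-\ell/2}$, $\sigma\ge c_0$, and $c(s-r)\le\sigma_{r,s}^2\le1-a_{r,s}^2$. Since $E[X_rX_\tau]=a_{r,\tau}$ for $\tau\ge r$, Gaussian regression gives
\begin{equation}\label{rev}
X_r=a_{r,s}X_s+J_{r,s}+\sigma_{r,s}\xi ,
\end{equation}
with $X_s$, $I|_{[0,s]}$ and $\xi$ independent. Here and below $\xi$ is standard normal.

A \emph{field at time $s$} is a Borel function $H(y,I)$ of $y\in\mathbb R$ and $I|_{[0,s]}$. We write $\partial$ for the weak derivative in $y$. Let $E_{r,y}$ refer to \eqref{NF} started from $X_r=y$, with $I|_{[0,r]}$ frozen. The later increments of $I$ then have a law equivalent to Wiener measure, so all statements may be read for Wiener-a.e.\ $I$. Suprema are essential suprema. Define
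\[
\opB_{r,s}H(y,I)=E_{r,y}H(X_s,I),\qquad \opA_{r,s}\phi(z)=E_\xi\,\phi(a_{r,s}z+J_{r,s}+\sigma_{r,s}\xi).
\]
Put $d_r(z)=a_{r,\ell}z+J_{r,\ell}$, so that $d_r(z)=a_{r,s}d_s(z)+J_{r,s}$.

\medskip\noindent\emph{Conditional laws.} For a function $\phi$ on $\mathbb R$, taken modulo constants, let
\[
[\phi]_z=\inf_{k\in\mathbb R}\int_{-1}^1|\phi(z+y)-k|dy,\qquad N_z(\phi)=\sup_{z'}\frac{[\phi]_{z'}}{1+|z-z'|}.
\]
Let $\bv\phi$ be the supremum over $z$ of the total variation of $\phi$ on $(z-1,z+1)$. Then
\begin{equation}\label{el}
N_z(\phi)\le2\bv\phi,\qquad N_z(\phi(\cdot+k)-\phi)\le|k|\bv\phi .
\end{equation}
Suppose that $\phi$ has median zero on $(z-1,z+1)$. Comparing overlapping windows gives $\int_{n-1}^{n+1}|\phi(z+y)|dy\le C_0(1+|n|)^2N_z(\phi)$ for $n\in\mathbb Z$, and therefore
\begin{equation}\label{chain}
\int|\phi(z+y)|e^{4|y|-y^2/4}dy\le C_0N_z(\phi).
\end{equation}

Call $S:\mathbb R\to(0,\infty)$ \emph{moderate} if $S(z+k)\le(1+|k|)S(z)$ for all $z,k$. Examples are $S=1$ and $S(z)=N_z(\phi)$ for nonconstant $\phi$ with $\bv\phi<\infty$. Differentiating the Gaussian kernel and using \eqref{chain}, we get $|\partial^j\opA\phi(z)|\le C_0a^jN_{d_0(z)}(\phi)$ for $j=1,2$. Use $j=2$ when $a|z'-z|\le1$ and $j=1$ otherwise. This yields
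$|\partial\opA\phi(z')-\partial\opA\phi(z)|\le C_0a^2|z'-z|N_{d_0(z)}(\phi)$. Consequently, with $\Delta=\partial\opA\phi(z)$,
\begin{equation}\label{A}
|\Delta|+N_z(\opA\phi)\le C_0aN_{d_0(z)}(\phi),\qquad N_z(\opA\phi-\Delta\,\mathrm{id})\le C_0a^2N_{d_0(z)}(\phi).
\end{equation}

Let $\Psi=\{\psi:\bv\psi\le\delta\}$, where $\delta=C_1\kappa\le1$ and $C_1$ is fixed in Lemma \ref{fw}. For $\psi\in\Psi$ let $\pi^\psi$ be the probability law proportional to $e^{\psi(y)-y^2/2}dy$. Since $|\psi(y)-\psi(y')|\le\delta(1+|y-y'|)$,
\begin{equation}\label{near}
\int e^{3|y|}\,|\pi^\psi-\pi^0|(dy)\le C_0\delta .
\end{equation}
The image of $\pi^\psi$ under $y\mapsto y-k$ corresponds to $\psi^{[k]}(y)=\psi(y+k)-ky$, and $\bv{\psi^{[k]}}\le\bv\psi+2|k|$.

Let $\mathcal B$ be the set of progressive functionals $\beta$ of $I$ with $|\beta|\le1$. Write $\Vert\beta\Vert_S=\sup_{r,I}|\beta_r|/S(J_{0,r})$. Let $P^{\psi,\beta}$ be the law on the block under which $X_0\sim\pi^\psi$ and $W$ has drift $\vartheta_r=\mu_r\sgn(X_r-\beta_r)$. From now on a prime labels a second set of data.

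\begin{lemma}\label{fw}
There is $C_1=C_1(\Gamma,\ell)$ with the following property. For $\psi\in\Psi$ and $\beta\in\mathcal B$, the law of $X_\ell$ given $I$ under $P^{\psi,\beta}$ is $\pi^\eta$, where $\eta=\Phi(\psi,\beta)$ satisfies $\bv\eta\le\delta/2$. If $\eta'=\Phi(\psi',\beta')$, $\phi=\psi'-\psi$ and $S$ is moderate, then for all $z$
\begin{equation}\label{F}
N_z(\eta'-\eta-\opA\phi)\le C\kappa\big(N_{d_0(z)}(\phi)+\Vert\beta'-\beta\Vert_S\,S(d_0(z))\big).
\end{equation}
\end{lemma}

\Proof \emph{Step 1: the filtering equation.} Let $\Lambda$ be the stochastic exponential of $\int_0^\cdot\vartheta\,dW$, and put
\[
h_s(X_s,I)=E\big[e^{\psi(X_0)}\Lambda_s\,\big|\,X_s,I|_{[0,s]}\big].
\]
By Bayes' rule, $\eta=\log h_\ell$. For a bounded field $H$ at time $s$, Lemma \ref{B}(a) gives
\[
E[Hh_s]=E[He^{\psi(X_0)}]+\int_0^sE[(\partial\opB_{r,s}H)\,\vartheta_rh_r]\,dr .
\]
In $L^2(P)$ the adjoint of $\partial$ is $y-\partial$, and by \eqref{rev} the adjoint of $\opB_{r,s}$ is $\opA_{r,s}$. We obtain the Zakai equation in the mild form
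\begin{equation}\label{zakai}
h_s=\opA_{0,s}e^\psi+\int_0^s\opA_{r,s}(y-\partial)(\vartheta_rh_r)\,dr .
\end{equation}
Its kernel has $L^2$ operator norm at most $C(s-r)^{-1/2}$, so the Picard iterates converge to $h$ in $L^2$.

Fix $I$ and $z$, and write $d_r=d_r(z)$. In the variable centered at $d_r$, the operator $\opA_{r,s}$ becomes the operator $\opO_{r,s}$ of Lemma \ref{OU}, whose weighted norms we now use. Since $r\mapsto d_r$ is bounded, that lemma shows that the same iterates converge pathwise. We may therefore study \eqref{zakai} path by path. Set
\[
H_s(y)=h_s(d_s+y)\exp\Big(-\psi(d_0)-\int_0^s\mu_r|d_r|dr\Big),
\]
and now write $\vartheta_r(y)=\mu_r\sgn(d_r+y-\beta_r)$. Then $H_s=\opO_{0,s}H_0+(\mathsf MH)_s$, where
\[
(\mathsf MH)_s=\int_0^s\opO_{r,s}\big(\alpha_rH_r-\partial(\vartheta_rH_r)\big)dr,\qquad \alpha_r(y)=(d_r+y)\vartheta_r(y)-\mu_r|d_r| .
\]
We have $\alpha_r=\mu_r(|d_r+y-\beta_r|-|d_r|)+\beta_r\vartheta_r$. Hence $|\alpha_r(y)|\le\kappa(2+|y|)$, however large $d_r$ is.

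\emph{Step 2: invariance.} Let $\Vert H\Vert_*=\Vert H\Vert_\infty+\Vert\partial H\Vert_1$, where $\partial H$ may be a measure. The function $\vartheta_r$ has a single jump, so
\[
\Vert\partial(\vartheta_rH)\Vert_1+\Vert\alpha_rH\Vert_1\le C\kappa\Vert H\Vert_* .
\]
Also $\partial\opO_{r,s}=a_{r,s}\opO_{r,s}\partial$. By Lemma \ref{OU}, $\mathsf M$ has norm at most $C\kappa$ for both $\sup_s\Vert\cdot\Vert_*$ and $\sup_s\Vert\cdot\Vert_1$. Since $\Vert H_0-1\Vert_*\le C_0\delta\le C_0$, we obtain
\[
\sup_s\Vert H_s\Vert_*\le C,\qquad\Vert H_\ell-\opO_{0,\ell}H_0\Vert_*\le C\kappa,
\]
with $C$ independent of $C_1$. On $(-1,1)$ we have $|\opO_{0,\ell}H_0-1|\le C_0\delta$ and $|\partial\opO_{0,\ell}H_0|\le C_0a\delta$, because $\sigma\ge c_0$. So $H_\ell\ge1/2$ there, and the variation of $\log H_\ell$ on $(-1,1)$ is at most $C_0a\delta+C\kappa$. Choose $\ell$ with $C_0a\le1/4$, and then $C_1=4C$. As $z$ is arbitrary, $\bv\eta\le\delta/2$.

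\emph{Step 3: differences.} Normalize $\phi$ to have median zero on $(d_0-1,d_0+1)$. Put $\phi_0=\phi(d_0+\cdot)$, and scale $H'$ so that $H_0'=H_0e^{\phi_0}$. The bounds of Step 2 hold for $H'$ too. Moreover $|H_0'-H_0-\phi_0|\le C_0\delta e^{4|y|}|\phi_0|$, so \eqref{chain} gives
\[
\Vert\phi_0\Vert_1\le C_0N_{d_0}(\phi),\qquad\Vert H_0'-H_0-\phi_0\Vert_1\le C\kappa N_{d_0}(\phi).
\]
The function $\vartheta_r'-\vartheta_r$ is supported on an interval of length $|\beta_r'-\beta_r|$ on which $|d_r+y|\le1$. Thus $|\alpha_r'-\alpha_r|\le|\vartheta_r'-\vartheta_r|$ and
\[
\Vert(\vartheta_r'-\vartheta_r)H_r\Vert_1\le\frac{C\kappa|\beta_r'-\beta_r|}{1+|d_r|}\le C\kappa\Vert\beta'-\beta\Vert_S\,S(d_0).
\]
The last step uses $|J_{0,r}-d_0|\le|d_r|$. Now
\[
H'-H=\opO_{0,\cdot}(H_0'-H_0)+\mathsf M'(H'-H)+(\mathsf M'-\mathsf M)H .
\]
It follows that $\Vert H_\ell'-H_\ell-\opO_{0,\ell}\phi_0\Vert_1$ is bounded by the right side of \eqref{F}. On $(-1,1)$ we have $\log H'_\ell-\log H_\ell=(H_\ell'-H_\ell)(1+O(\kappa))$ and $\opO_{0,\ell}\phi_0=\opA\phi(z+\cdot)$. This proves \eqref{F} with $[\,\cdot\,]_z$ on the left. The right side is moderate in $z$ (or zero), so \eqref{F} follows.\done

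We next describe the risk functions to be propagated. One should read $u(\psi,y)$ as the rescaled future risk when the conditional law is $\pi^\psi$ and the true state is $y$.

Let $u:\Psi\times\mathbb R\to\mathbb R$ have a locally Lipschitz $y$-derivative. Put $\bar p=\partial u(0,\cdot)$ and $\omega=1+|\bar p|$. We call $u$ \emph{regular} if, for some $\rho\in[0,1]$ and all $\psi,\psi'\in\Psi$, the following hold.
\begin{enumerate}
\item[(U1)] $u(\psi(-\cdot),-y)=u(\psi,y)$, and $u(\psi^{[k]},y)=u(\psi,y+k)$ whenever $\bv\psi+2|k|\le\delta$.
\item[(U2)] $\int u(\psi,\cdot)\,d\pi^\psi\le\int u(\psi',\cdot)\,d\pi^\psi$.
\item[(U3)] $|\partial\bar p|\le2\omega$ on $\mathbb R$, $\partial\bar p\ge\frac12$ on $[-1,1]$, and $\bar p\ge\frac12$ on $[1,\infty)$.
\item[(U4)] $|u(\psi',y)-u(\psi,y)|\le K\omega(y)N_{\rho y}(\psi'-\psi)$.
\item[(U5)] $|\partial u(\psi',y)-\partial u(\psi,y)|\le L\omega(y)N_{\rho y}(\psi'-\psi)$, and\\ $|\partial^2u(\psi,y)-\partial^2u(0,y)|\le L\kappa\,\omega(y)$.
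\end{enumerate}
Fix a regular $u$. Then $\bar p$ is odd, $\omega(0)=1$ and $\omega(y+k)\le e^{2|k|}\omega(y)$. By (U5), $|\partial u(\psi,\cdot)|\le2\omega$.

For moderate $S$ define
\[
\varpi_r(y,I)=\omega(a_{r,\ell}y)\,S(J_{0,r}+a_{0,r}\rho_ry),\qquad\rho_r=a_{r,\ell}^2\rho+\int_r^\ell a_{r,\tau}^2|\gamma_\tau|^2d\tau\in[0,1],
\]
and $|H|_{r,j}=\sum_{i=0}^j\sup|\partial^iH|/\varpi_r$. In particular,
\[
\varpi_\ell=\omega(y)S(d_0(\rho y)),\qquad\varpi_0=\omega(ay)S(\rho_0y).
\]
At $y=X_r$, the arguments of $\omega$ and $S$ in $\varpi_r$ are $E[X_\ell|\mathcal F_r]$ and $E[J+a\rho X_\ell|\mathcal F_r]$. These are Gaussian martingales of variance at most one, by \eqref{rev}. Therefore
\begin{equation}\label{wt}
\opB_{r,s}(\varpi_s^2)\le C_0\varpi_r^2,
\end{equation}
and Lemma \ref{B}(b) applies to these norms.

Let $q_r=\partial\opB_{r,\ell}u(0,\cdot)$, that is,
\[
q_r(y)=a_{r,\ell}\,E\bar p\big(a_{r,\ell}y+(1-a_{r,\ell}^2)^{1/2}\xi\big).
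\]
Given a measurable $\Psi$-valued function $\eta$ of $I$, set $\Xi(y,I)=u(\eta(I),y)$ and consider
\begin{equation}\label{HJB}
U_r=\opB_{r,\ell}\Xi+\int_r^\ell\mu_s\opB_{r,s}|p_s|\,ds,\qquad p_r=\partial U_r .
\end{equation}

\begin{lemma}\label{bw}
(a) Take $S=1$. Equation \eqref{HJB} has a unique solution with $\sup_r|p_r|_{r,0}<\infty$. It satisfies $|p_r-q_r|_{r,1}\le CL\kappa$ and $|p_0-q_0|_{0,1}\le C\kappa$.

(b) There is $\hat\beta\in\mathcal B$ with $|\hat\beta|\le CL\kappa\le1/2$ and $\sgn p_r(y,I)=\sgn(y-\hat\beta_r(I))$.

(c) For every drift with $|\vartheta_r|\le\mu_r$, writing $p_r=p_r(X_r,I)$,
\begin{equation}\label{ver}
U_0(X_0)-E^\vartheta[\Xi(X_\ell,I)|\mathcal F_0]=E^\vartheta\Big[\int_0^\ell(\mu_r|p_r|-\vartheta_rp_r)dr\,\Big|\,\mathcal F_0\Big].
\end{equation}

(d) Let $\Xi'$ come from a second function $\eta'$, and put $D=\Xi'-\Xi$. For every moderate $S$,
\[
\Vert\hat\beta'-\hat\beta\Vert_S\le C|D|_{\ell,1},\qquad|U_0'-U_0-\opB_{0,\ell}D|_{0,1}\le C\kappa|D|_{\ell,1}.
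\]
\end{lemma}

\Proof (a) Put $\Xi^\circ=\Xi-u(0,\cdot)$. By (U4), (U5) and \eqref{el}, $|\Xi^\circ|_{\ell,0}\le C\kappa$ and $|\Xi^\circ|_{\ell,2}\le CL\kappa$. The equation for $p$ is
\begin{equation}\label{p}
p_r=q_r+\partial\opB_{r,\ell}\Xi^\circ+\int_r^\ell\mu_s\,\partial\opB_{r,s}|p_s|\,ds .
\end{equation}
Lemma \ref{shape} gives $|q_r|_{r,1}\le C$. By Lemma \ref{B}(b), the right side of \eqref{p} is a contraction for $\sup_r|\cdot|_{r,0}$. Taking absolute values does not increase $|\cdot|_{r,1}$, so this map also preserves a closed set $\{\sup_r|p_r|_{r,1}\le C\}$. This gives the solution and the first bound. For the second bound, write $\opB_{0,\ell}=\opB_{0,\ell/2}\opB_{\ell/2,\ell}$ and gain one derivative from each factor. Then $|\opB_{0,\ell}\Xi^\circ|_{0,2}\le C|\Xi^\circ|_{\ell,0}\le C\kappa$.

(b) By Lemma \ref{shape}, $\sgn(y)q_r(y)\ge c\,\omega(a_{r,\ell}y)\min(|y|,1)$, and $\partial q_r\ge c$ on $[-y_0,y_0]$. By (a), $p_r(y)$ has the sign of $y$ for $|y|>CL\kappa$, and $\partial p_r\ge c/2$ on $[-y_0,y_0]$. Let $\hat\beta_r$ be its unique zero.

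(c) The process $U_r(X_r,I)+\int_0^r\mu_s|p_s|ds$ is a $P$-martingale with moments of all orders. By Lemma \ref{B}(a) and the stochastic Fubini theorem, its $dW$-integrand is $p_r(X_r,I)$. Girsanov's theorem gives \eqref{ver}.

(d) Compare the Picard iterates of \eqref{p} for $\Xi$ and $\Xi'$ in the norms with weight $S$. Lemma \ref{B}(b) gives $\sup_r|p_r'-p_r|_{r,0}\le C|D|_{\ell,1}$. Inserting this in \eqref{HJB} proves the second bound. The first follows because $\partial p_r\ge c/2$ and $\varpi_r\le C\,S(J_{0,r})$ on $[-y_0,y_0]$.\done

We can now match the threshold with the conditional law that it produces.

\begin{lemma}\label{fix}
For $\psi\in\Psi$, the map $\beta\mapsto\eta=\Phi(\psi,\beta)\mapsto\hat\beta$ has a unique fixed point $\beta^\psi\in\mathcal B$. Put $\eta^\psi=\Phi(\psi,\beta^\psi)$. For $\psi'\ne\psi$, $\phi=\psi'-\psi$ and $S(z)=N_z(\phi)$,
\begin{equation}\label{CL}
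\Vert\beta^{\psi'}-\beta^\psi\Vert_S\le CL,\qquad N_z(\eta^{\psi'}-\eta^\psi-\opA\phi)\le CL\kappa\,S(d_0(z)).
\end{equation}
In particular,
\begin{equation}\label{half}
N_z(\eta^{\psi'}-\eta^\psi)\le\tfrac12N_{d_0(z)}(\psi'-\psi).
\end{equation}
\end{lemma}

\Proof By (U4) and (U5), $|D|_{\ell,1}\le CL\sup_zN_z(\eta'-\eta)/S(d_0(z))$. First take $\psi'=\psi$ and $S=1$. Then \eqref{F} and Lemma \ref{bw}(d) show that the map is a contraction in the supremum norm, with constant $CL\kappa$.

Next take $S(z)=N_z(\phi)$. The same estimates and \eqref{A} give
\[
\Vert\hat\beta'-\hat\beta\Vert_S\le CL(1+\kappa\Vert\beta'-\beta\Vert_S).
\]
Iterating both maps from $\beta=\beta'=0$ proves the first bound in \eqref{CL}. The second follows from \eqref{F}. Finally, \eqref{A} gives \eqref{half} once $C_0a+CL\kappa\le1/2$.\done

Let $U_0^\psi$ be the value at time $0$ of the solution of \eqref{HJB} with $\eta=\eta^\psi$. Put $q(z)=E\bar p(z+\sqrt{1-a^2}\,\xi)$. Lemma \ref{shape} gives $c_0\le\partial q(0)\le C_0$. The rescaled risk at the start of the block is
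\begin{equation}\label{ren}
u^-(\psi,y)=\frac{U_0^\psi(y)}{a^2\,\partial q(0)} .
\end{equation}
The next lemma is the source of uniformity in the horizon.

\begin{lemma}\label{inv}
The function $u^-$ is regular, with the same $K$ and $L$, and with $\rho_0$ in place of $\rho$.
\end{lemma}

\Proof \emph{(U1).} Let $\bv\psi+2|k|\le\delta$. The substitution
\[
X_r'=X_r-a_{0,r}k,\qquad I_r'=I_r-k\int_0^r\gamma_\tau a_{0,\tau}d\tau
\]
preserves \eqref{NF} with the same $W,V$. It turns $\psi$ into $\psi^{[k]}$ and $\beta^\psi$ into $\beta_r'(I')=\beta_r^\psi(I)-a_{0,r}k$, which lies in $\mathcal B$. The terminal conditional law becomes $\eta'(I')=\eta^\psi(I)^{[ak]}$. Since $\bv{\eta^\psi}+2a|k|\le\delta$, (U1) for $u$ gives $\Xi'(y-ak,I')=\Xi(y,I)$. Uniqueness in \eqref{HJB} then gives $U_r'(y-a_{0,r}k,I')=U_r(y,I)$. Thus $\beta'$ is the fixed point for $\psi^{[k]}$, and the translation identity follows. The reflection identity follows in the same way by changing the signs of $X,I,W,V$.

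\emph{(U2).} Take expectations under $P^{\psi,\beta^\psi}$. Apply in turn \eqref{ver} for $\psi'$, then (U2) for $u$ conditionally on $I$, and then \eqref{ver} for $\psi$:
\[
\int U_0^{\psi'}d\pi^\psi\ge E^{\psi,\beta^\psi}u(\eta^{\psi'},X_\ell)\ge E^{\psi,\beta^\psi}u(\eta^\psi,X_\ell)=\int U_0^\psi d\pi^\psi .
\]

\emph{(U3).} Put $\tilde q(y)=q(ay)/(a\,\partial q(0))$. By Lemma \ref{bw}(a),
\begin{equation}\label{close}
|\partial u^-(\psi,y)-\tilde q(y)|+|\partial^2u^-(\psi,y)-\partial\tilde q(y)|\le C\kappa\,\omega(ay).
\end{equation}
Lemma \ref{shape} gives
\[
\sgn(y)\tilde q(y)\ge c_0\,\omega(ay)\min(|y|,1/a),\qquad|\partial\tilde q(y)|\le C_0\,\omega(ay).
\]
It also gives an absolute $y_1>0$ such that $3/4\le\partial\tilde q\le5/4$ for $|ay|\le y_1$. For large $\ell$ we have $a\le y_1$, and $|\tilde q|\ge\max(1,|\partial\tilde q|)$ for $|ay|\ge y_1$. Hence $\tilde q$ satisfies (U3) with $5/4$ and $3/4$ in place of $2$ and $1/2$. The error in \eqref{close} is at most $C\kappa(1+|\tilde q|)$, so (U3) holds for $u^-$. We also obtain
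\begin{equation}\label{om}
\omega^-(y):=1+|\partial u^-(0,y)|\ge c_0\,\omega(ay)\min(1+|y|,1/a).
\end{equation}

\emph{(U4).} Let $\phi=\psi'-\psi$ be nonconstant. Put $S(z)=N_z(\phi)$, $\eta=\eta^\psi$, $\eta'=\eta^{\psi'}$ and $D(x,I)=u(\eta',x)-u(\eta,x)$. We first claim that
\begin{equation}\label{D}
|D(x,I)|\le A\,\omega(x)S(d_0(\rho x)),\qquad A=C_0a(1+Ka)+CL\kappa .
\end{equation}
Fix $x$ and $I$. Put $z=\rho x$, $\Delta=\partial\opA\phi(z)$ and $\tilde\eta=\eta^{[-\Delta]}$. By \eqref{A} and \eqref{el}, $|\Delta|\le C_0aS(d_0(z))\le\delta/4$ for large $\ell$. Thus $\tilde\eta\in\Psi$, and (U1) gives
\[
|u(\tilde\eta,x)-u(\eta,x)|=|u(\eta,x-\Delta)-u(\eta,x)|\le C_0a\,\omega(x)S(d_0(z)).
\]
This bound does not involve $K$. For the remaining part, write
\[
\eta'-\tilde\eta=(\eta'-\eta-\opA\phi)+(\opA\phi-\Delta\,\mathrm{id})+(\eta-\eta(\cdot-\Delta)).
\]
By \eqref{CL}, \eqref{A} and \eqref{el}, $N_z(\eta'-\tilde\eta)\le(C_0a^2+CL\kappa)S(d_0(z))$. Applying (U4) for $u$ to $\eta'$ and $\tilde\eta$ proves \eqref{D}.

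Our second claim is
\begin{equation}\label{BD}
|\opB_{0,\ell}D(y)|\le C_0A\min(a(1+|y|),1)\,\omega(ay)S(\rho_0y).
\end{equation}
If $a(1+|y|)\ge1$, this follows from \eqref{D} and \eqref{wt}. Suppose that $a(1+|y|)<1$. By \eqref{D}, $|D(x,I)|\le Ae^{3|x|}S(J)$. By (U2),
\[
\int D\,d\pi^{\eta'}\le0\le\int D\,d\pi^{\eta}.
\]
Since $\delta\le a$ for small $\kappa$, \eqref{near} yields
\begin{equation}\label{mean}
\Big|\int D(x,I)\,\pi^0(dx)\Big|\le C_0aA\,S(J).
\end{equation}
By \eqref{rev}, the law $\Pi$ of $X_\ell$ given $I$ and $X_0=y$ is normal, with mean $n=a(y-J)/(a^2+\sigma^2)$ and variance $\sigma^2/(a^2+\sigma^2)$. Differentiating the normal density in its parameters gives
\[
\int e^{3|x|}\,|\Pi-\pi^0|(dx)\le C_0(|n|+a^2)e^{3|n|}.
\]
Under $E_{0,y}$ we have $J=(\rho_0-a^2\rho)y+J^\circ$, where $J^\circ$ is centered normal with variance at most one. Hence
\[
|n|\le C_0a(|y|+|J^\circ|),\qquad S(J)\le(2+|J^\circ|)S(\rho_0y).
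\]
Combining these bounds with \eqref{mean} in $\opB_{0,\ell}D(y)=E_{0,y}\int D\,d\Pi$ proves \eqref{BD}.

By \eqref{half}, (U4) and (U5), $|D|_{\ell,0}\le C$ and $|D|_{\ell,1}\le CL$. Lemma \ref{bw}(d), together with \eqref{ren}, \eqref{om} and \eqref{BD}, now gives
\[
|u^-(\psi',y)-u^-(\psi,y)|\le\big(C_0(1+Ka)+CL\kappa\big)\,\omega^-(y)N_{\rho_0y}(\phi).
\]
Here $C_0$ depends on neither $K$ nor $\ell$. Choose $K\ge2C_0+2$ and $\ell$ with $C_0a\le1/2$. When $CL\kappa\le1$, the factor in parentheses is at most $K$.

\emph{(U5).} Lemmas \ref{bw}(d) and \ref{B}(b) give
\[
|U_0^{\psi'}-U_0^\psi|_{0,1}\le C|D|_{\ell,0}+C\kappa|D|_{\ell,1}\le C .
\]
By \eqref{om}, this is the first inequality of (U5) for $u^-$, with $C$ in place of $L$. The second follows from \eqref{close} and \eqref{om}, again with $C$ in place of $L$. As $C$ does not depend on $L$, we may choose $L\ge C$.\done

Joining the blocks gives our main theorem.

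\begin{theorem}\label{main}
For every $\Gamma>0$ there are $\kappa_0>0$ and $C_*<\infty$, depending only on $\Gamma$, with the following property. Consider the model \eqref{model}, with scalar signal, on any horizon $T>0$. Suppose that \eqref{H} holds with $\kappa\le\kappa_0$. Then:

(i) Problem \eqref{OP} has exactly one worst-case drift $\theta^*$.

(ii) There is a $(\mathcal Z_t)$-progressive process $b$ such that, $dt\otimes P$-a.e.,
\[
\theta_t^*=\mu\sgn(x_t-b_t)\in\{-\mu,\mu\},\qquad|b_t-\bar x_t|\le C_*\kappa\sqrt{P_t}.
\]

(iii) The unique optimal estimator is $\hat x_T=E^{\theta^*}[x_T|\mathcal Z_T]$. It satisfies
\[
|\hat x_T-\bar x_T|\le C_*\kappa\sqrt{P_T}\quad\text{a.s.},
\]
and $E^\theta(x_T-\hat x_T)^2<\mathcal V$ for every $\theta\in\Theta$ other than $\theta^*$.
\end{theorem}

\Proof We return to the time axis $(-\infty,0]$ and put $r_j=-j\ell$.

\emph{Step 1: the risk functions.} Let $\langle\psi\rangle$ be the mean of $\pi^\psi$. Its derivative along a segment with direction $\phi$ is the covariance of $y$ and $\phi(y)$. So \eqref{chain} gives
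\[
|\langle\psi'\rangle-\langle\psi\rangle|\le C_0N_0(\psi'-\psi),\qquad|\langle\psi\rangle|\le C_0\delta .
\]
Therefore $u_0(\psi,y)=\frac12(y-\langle\psi\rangle)^2$ is regular with $\rho=0$, provided that $K,L\ge C_0$. By Lemma \ref{inv} we may define $u_{j+1}=u_j^-$ for all $j\ge0$, using the block $[r_{j+1},r_j]$. Let $\beta_j^\psi$ and $\eta_j^\psi$ be the objects of Lemma \ref{fix} on this block. They are limits of Picard iterations, and so are jointly measurable in $(\psi,I)$ when $\Psi$ carries the Borel structure of $L^1_{\mathrm{loc}}$ modulo constants. Under $P$, the initial state and the noises of a block are independent of the earlier observations. Hence the lemmas also apply when $\psi$ is a function of those observations.

\emph{Step 2: the prior.} For each $n$, start from $\psi_n^n=0$ at time $r_n$ and set $\psi_j^n=\eta_j^{\psi^n_{j+1}}$ for $j<n$. Let $\theta^n$ be the drift that vanishes before $r_n$ and uses the threshold $\beta_j^{\psi^n_{j+1}}$ on each later block. By Lemma \ref{fw} and induction, the law of $X_{r_j}$ given $\mathcal Z_{r_j}$ under $P^{\theta^n}$ is $\pi^{\psi_j^n}$.

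The space $\Psi$ is bounded and complete for the metric $\sup_z[\psi'-\psi]_z$. By \eqref{half}, each block contracts this metric by a factor $1/2$. Thus, as $n\to\infty$, $\psi_j^n$ converges to a $\mathcal Z_{r_j}$-measurable $\psi_j\in\Psi$, and $\psi_j=\eta_j^{\psi_{j+1}}$. Let $\beta$ equal $\beta_j^{\psi_{j+1}}$ on $(r_{j+1},r_j]$, and define
\[
b_t=\bar x_t+\sqrt{P_t}\,\beta_{r(t)},\qquad\theta_t^*=\mu\sgn(x_t-b_t),\qquad\hat x_T=\bar x_T+\sqrt{P_T}\,\langle\psi_0\rangle .
\]
The bounds in (ii) and (iii) hold by construction, and $\hat x_T\in\mathcal K$. We have $P(X_r=\beta_r)=0$, because $X_r$ is standard normal and independent of $\mathcal Z_r$. By \eqref{CL} the thresholds converge on every block, so $\theta^n\to\theta^*$ a.e. The densities therefore converge in $L^2$, and Bayes' rule gives
\[
E^{\theta^*}[X_0|\mathcal Z_{r_0}]=\lim_n\langle\psi_0^n\rangle=\langle\psi_0\rangle .
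\]
In the original variables this says that $\hat x_T=E^{\theta^*}[x_T|\mathcal Z_T]$.

\emph{Step 3: verification.} Let $Y_j=k_ju_j(\psi_j,X_{r_j})$, where $k_0=2P_T$ and $k_{j+1}/k_j>0$ is the denominator in \eqref{ren} for the block $[r_{j+1},r_j]$. Then $Y_0=(x_T-\hat x_T)^2$. By \eqref{ver} and Lemma \ref{bw}(b), for every $\theta\in\Theta$,
\[
E^\theta[Y_j|\mathcal F_{r_{j+1}}]\le Y_{j+1}.
\]
Equality holds a.s.\ if and only if $\theta=\theta^*$ a.e.\ on that block. In particular $Y_n=E^{\theta^*}[Y_0|\mathcal F_{r_n}]$. So $E^\theta Y_n$ is the expectation of $Y_0$ under the drift equal to $\theta$ before $r_n$ and to $\theta^*$ afterwards. It tends to $E^{\theta^*}Y_0$ as $n\to\infty$. Consequently
\[
E^{\theta^*}Y_0-E^\theta Y_0=\sum_{j\ge0}E^\theta[Y_{j+1}-Y_j]\ge0,
\]
with equality only for $\theta=\theta^*$. Together with Step 2, this gives
\[
E^\theta(x_T-\hat x_T)^2<E^{\theta^*}(x_T-\hat x_T)^2<E^{\theta^*}(x_T-\zeta)^2
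\]
for all $\theta\ne\theta^*$ and $\zeta\ne\hat x_T$. Thus the middle term is $\mathcal V$, the drift $\theta^*$ is worst-case, and $\hat x_T$ is the only optimal estimator. If $\theta\ne\theta^*$, then $\inf_\zeta E^\theta(x_T-\zeta)^2\le E^\theta(x_T-\hat x_T)^2<\mathcal V$, so $\theta$ is not worst-case.\done

\begin{corollary}\label{cor}
Let the signal be scalar.

(a) Suppose that $F,G,Q,R$ are constant and $F\le0$. The conclusions of Theorem \ref{main} hold whenever $\mu\sqrt{P_T}/Q$ is below an absolute constant.

(b) Suppose that $F$, $Q$ and $G^\top R^{-1}G$ are bounded on $[0,\infty)$, and that the last two are bounded away from zero. Replace $R$ by $\nu^2R$, with $0<\nu\le1$. There are $c',C'>0$, independent of $\mu,\nu$ and $T$, such that the conclusions hold for all $T$ whenever $\mu^2\nu\le c'$. In that case $|\hat x_T-\bar x_T|\le C'\mu\nu$ a.s.
\end{corollary}

\Proof In case (a), \eqref{ric} shows that $P_t$ increases and that $G^\top R^{-1}GP_t^2\le Q$. So we may take $\Gamma=1$. In case (b), the right side of \eqref{ric} is negative when $P_t\ge C''\nu$, for a constant $C''$ independent of $\nu$ and $t$. Hence $P_t\le C''\nu$. Then $\Gamma$ can be chosen independently of $\nu$ and $T$, and $\kappa$ is at most a constant times $\mu\sqrt\nu$.\done

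\begin{remark}
Corollaries 3.4 and 3.5 of \cite{JKS} (arXiv numbering) assume that $\theta^*$ is adapted to the observations. Under the hypotheses of Theorem \ref{main} this never happens. Indeed, given $\mathcal Z_t$, the signal lies on each side of $b_t$ with positive probability. Part (iii) compares the robust and the classical estimator without that assumption.
\end{remark}

\begin{remark}
The threshold $b$ is constructed for a given horizon and may depend on it. We have not computed $\kappa_0$ numerically. We do not know whether the worst-case prior is unique for large $\kappa$ or for vector-valued signals.
\end{remark}

\section{Appendix}

This section proves the three Gaussian estimates used above. The notation is that of a single block.

\begin{lemma}\label{OU}
Let $\opO_{r,s}H(y)=EH(a_{r,s}y+\sigma_{r,s}\xi)$, and put
\[
\Vert H\Vert_\infty=\sup_y|H(y)|e^{-y^2/8},\qquad\Vert H\Vert_1=\int|H(y)|e^{-y^2/4}dy .
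\]
The second norm is also used for measures. For either norm and $0\le r<s\le\ell$,
\[
\Vert\opO_{r,s}H\Vert\le C\Vert H\Vert,\qquad\Vert\opO_{r,s}((1+|y|)H)\Vert+\Vert\opO_{r,s}\partial H\Vert\le\frac{C\Vert H\Vert}{\sqrt{s-r}} .
\]
\end{lemma}

\Proof In this proof $a=a_{r,s}$ and $\sigma=\sigma_{r,s}$, so that $a^2+\sigma^2\le1$ and $\sigma\ge c\sqrt{s-r}$. We have $\opO_{r,s}\partial H(y)=\sigma^{-1}E[\xi H(ay+\sigma\xi)]$. For the first norm, use the Cauchy-Schwarz inequality and
\[
\big(Ee^{(ay+\sigma\xi)^2/4}\big)^{1/2}\le C\exp\frac{a^2y^2}{8(1-\sigma^2/2)}\le Ce^{y^2/8-\sigma^2y^2/16}.
\]
For the second norm, let $Y\sim N(0,2)$ be independent of $\xi$, and put $Z=aY+\sigma\xi$. The variance of $Z$ lies in $[c,2-\sigma^2]$. So its density is at most $Ce^{-z^2/4-\sigma^2z^2/8}$, and $E[\,|\xi|\mid Z]\le1+C\sigma|Z|$. In both cases the claims follow from $|y|e^{-\sigma^2y^2/16}\le C/\sigma$.\done

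\begin{lemma}\label{B}
Let $H$ be a field at time $s$, and let $r<s$.

(a) If $H(X_s,I)\in L^2(P)$, then $\Vert\partial\opB_{r,s}H\Vert_{L^2}\le C(s-r)^{-1/2}\Vert H\Vert_{L^2}$. The $dW$-integrand of the martingale $r\mapsto\opB_{r,s}H(X_r,I)$ is $\partial\opB_{r,s}H(X_r,I)$.

(b) For the weighted norms of Section 3,
\begin{align*}
|\opB_{r,s}H|_{r,j}&\le C|H|_{s,j}&&(j=0,1,2),\\
|\opB_{r,s}H|_{r,j+1}&\le C(s-r)^{-1/2}|H|_{s,j}&&(j=0,1).
\end{align*}
\end{lemma}

\Proof By \eqref{NF}, $dX=(\lambda-1)X\,d\tau+dW-\gamma^\top dI$. Shift $X$ by a deterministic $\chi\in C^1[r,s]$ while keeping $I$ fixed. The Cameron-Martin formula gives
\[
\opB_{r,s}H(y+\chi_r,I)=E_{r,y}\big[H(X_s+\chi_s,I)\,e^{M-EM^2/2}\big],
\]
where
\[
M=\int_r^s\chi\gamma^\top dV-\int_r^s(\dot\chi+(1-\lambda)\chi)\,dW .
\]
Take $\chi_\tau=k+k'(s-\tau)/(s-r)$. Then $\chi_r=k+k'$, $\chi_s=k$ and $M=kM_1+k'M_0$, with $EM_1^2\le C$ and $EM_0^2\le C/(s-r)$.

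A derivative in $k$ either falls on $H$ or produces a factor with bounded moments. One derivative in $k'$ leaves $H$ untouched and costs a factor $C(s-r)^{-1/2}$. The Cauchy-Schwarz inequality now gives the bound in (a). It also gives (b), in view of \eqref{wt} and the bound $\varpi_s(y+k,I)\le C\varpi_s(y,I)$ for $|k|\le1$.

To identify the integrand, first let $H=\exp(iky+i\int_0^s\varphi^\top dI)$, with $\varphi$ a deterministic step function. Then $\opB_{r,s}H$ is the exponential of an affine function of $y$ and $\int_0^r\varphi^\top dI$, with deterministic coefficients. Since $dW$ enters $dX$ with coefficient one and does not enter $dI$, It\^o's formula gives the assertion. These fields span a dense subspace of the square integrable fields, and the $L^2$ bound extends the assertion to all $H$.\done

\begin{lemma}\label{shape}
Let $\bar p$ be odd and satisfy (U3), and put $q(z)=E\bar p(z+\varsigma\xi)$ with $0\le\varsigma\le1$. There are absolute constants $C_0,c_0>0$ and $y_0\in(0,1/2]$ such that
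\begin{gather*}
|q|+|\partial q|\le C_0\omega,\qquad|\partial^2q|\le C_0\omega/\varsigma\quad(\varsigma>0),\\
\sgn(z)q(z)\ge c_0\,\omega(z)\min(|z|,1),\qquad\partial q\ge c_0\ \text{ on }[-y_0,y_0].
\end{gather*}
\end{lemma}

\Proof The upper bounds follow from $|\partial\bar p|\le2\omega$ and $\omega(z+k)\le e^{2|k|}\omega(z)$, with one Gaussian integration by parts for $\partial^2q$.

Let $z>0$ and let $B$ be a Brownian motion. By oddness and the reflection principle,
\[
q(z)=E\big[\bar p(z+B_{\varsigma^2});\ z+B>0\text{ on }[0,\varsigma^2]\big].
\]
For $y\ge0$, (U3) gives $\bar p(y)\ge\frac12\min(y,1)$, and hence $\bar p(y)\ge\frac13\omega(y)\min(y,1)$. If $z\ge1$, restricting to the event $\max_{[0,1]}|B|\le1/2$ gives $q(z)\ge c_0\omega(z)$. If $z\le1$, compare $\bar p$ with the odd function $\frac12\sgn(y)\min(|y|,1)$. This gives
\[
q(z)\ge\frac12\int_0^zP(|y+\varsigma\xi|\le1)\,dy\ge\frac z2P(-1\le\xi\le0),
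\]
which proves the lower bound for $q$.

Finally, if $\varsigma$ is below a small absolute constant $\varsigma_0$, then (U3) gives $\partial q(z)=E\,\partial\bar p(z+\varsigma\xi)\ge1/4$ for $|z|\le1/2$. If $\varsigma\ge\varsigma_0$, the lower bound for $q$ gives $\partial q(0)\ge c_0$. The bound for $\partial^2q$ extends this, with a smaller $c_0$, to a fixed neighborhood of $0$.\done

\end{document}
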